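# Real order (an)-isotropic total variation in image processing: which edges survive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training schemes of Liu and Lu tune the order $s$ and the underlying norm $\ell^p$ of the Riemann–Liouville total variation $TV^s_{\ell^p}$. We ask what these choices do to the edges of the reconstructed image when $0<s<1$. With the central-sided derivative, an oblique edge is either erased or kept with exactly the contrast of the datum. With a one-sided derivative, oblique edges may lose contrast, but they are never created or amplified. If moreover $p>1$, half of all orientations are erased, however small the intensity parameter is. For $p=1$ this does not happen. The datum is any bounded $BV$ function, and nothing is assumed about the solution. Examples show that the classification is sharp.

**Contents.** 1. Introduction. 2. Notations and preliminary results. 3. Edges of the reconstructed image. 4. Examples and insights.

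## 1. Introduction

In [8, 9] Liu and Lu study, on the square $Q=(0,1)^2$, the seminorms
$$TV^s_{\ell^p}(v):=\int_Q|\nabla^sv|_p,\qquad \nabla^s=(\partial_1^s,\partial_2^s),$$
where $\partial_j^s$ is a left-, right- or central-sided Riemann–Liouville derivative (see also [15]). Their bilevel schemes learn the intensity $\alpha$, the order $s$ and the exponent $p$. For a corrupted image $f$, the underlying lower level problem is
$$u:=\operatorname{arg\,min}\big\{\|v-f\|_{L^2(Q)}^2+\alpha\,TV^s_{\ell^p}(v):\ v\in L^2(Q)\big\}.\tag{1.1}$$
We depart from [9] in two conventions. We drop the Huber term, which forces $u\in H^1$ and so removes all edges. We also replace zero boundary conditions by periodic ones, as in [2], because our proof uses translation invariance.

The regularizers of [9] are designed so that order and norm can be adjusted separately. This suggests a question.

> *Which edges of $f$ are present in $u$, and with what contrast? Do the order, the norm and the side of the derivative act on them independently?*

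A point belongs to the jump set $J_u$ if $u$ has two different limits $u^\pm$, in the $L^1$ sense, on the two sides of a line through it. We write $\nu$ for the unit normal and $[u]:=u^+-u^-$. The set $J_u$ is rectifiable for every integrable $u$ [6]. So for $f\in BV$ the jump $[f]$, possibly zero, is defined $\mathcal H^1$-a.e. on $J_u$.

Orders larger than one force $u\in W^{1,1}$ and leave no edges. For $s=1$ and $p=2$, Caselles, Chambolle and Novaga [4] proved that $0<[u]/[f]\le1$ on $J_u$, and loss of contrast is typical. Valkonen [14] and Chambolle and Łasica [5] extended the inclusion $J_u\subset J_f$ to many regularizers. For the quadratic fidelity, the general theorem of [5] requires that $u$ be a locally bounded $BV$ function and that the regularizer be differentiable along inner variations. We have none of this for (1.1), and no coarea formula. The fractional models of [3, 11] use the Gagliardo seminorm, which is a different functional and does have a coarea formula. It is well known that $\nabla^s$ is not rotation invariant [13], but we know of no result on what this does to edges.

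We call $\nu$ *oblique* if $\nu_1\nu_2\neq0$ and, in the case $p=\infty$, also $|\nu_1|\ne|\nu_2|$. Our answer is the following.

**Theorem 1.1** (see Propositions 3.1, 3.3 and 3.4). *Let $0<s<1$, $1\le p\le\infty$, $\alpha>0$ and $f\in BV(Q)\cap L^\infty(Q)$, and let $u$ solve (1.1). The following assertions hold at $\mathcal H^1$-a.e. point of $J_u$.*

1. *If $\nabla^s$ is one-sided and $p>1$, then $\nu_1\nu_2\ge0$.*
2. *If $\nabla^s$ is one-sided and $\nu$ is oblique, then $[f]\neq0$ and $0<[u]/[f]\le1$.*
3. *If $\nabla^s$ is central-sided and $\nu$ is oblique, then $[u]=[f]$.*

For instance, the one-sided "isotropic" model $p=2$ removes two opposite quarters of the contour of a disc, for every $\alpha>0$. This needs both $s<1$ and $p>1$, so order and norm do interact. Assertion 3 says that the familiar partial loss of contrast never occurs on an oblique edge of the central model.

The mechanism is as follows. Near an edge, $\nabla^su$ behaves like $\operatorname{dist}^{-s}$ on one side or on both, and there it holds the dual field on the boundary of the dual unit ball. A loss of contrast requires the dual field to move inside that ball at the rate $\operatorname{dist}^s$. For $1<p<\infty$ the dual field could imitate this by rotating through an angle $\operatorname{dist}^{s/2}$, and most of the work goes into excluding such rotations. We use an excess in the spirit of De Giorgi, test functions of Lizorkin type [12], and a form of the div–curl argument of Murat and Tartar [10].

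Section 2 sets up the blow-up at a jump point. Section 3 proves Theorem 1.1, and Section 4 shows that it is sharp.

## 2. Notations and preliminary results

Functions on $Q$ are extended periodically. We write $p'$ for the conjugate exponent, $X^\perp:=(-X_2,X_1)$, $\Delta_hv:=v(\cdot+h)-v$ and $t_\pm:=\max\{\pm t,0\}$.

We fix the probability density $w(z):=c(1+|z|^2)^{-2}$ on $\mathbb R^2$. We also fix an even probability density $K\in C_c^\infty$, positive on $\overline B_2$, and put $w_h:=h^{-2}w(\cdot/h)$ and $K_h:=h^{-2}K(\cdot/h)$. A *test function* is a smooth function which is $O(w)$ together with each of its derivatives.

### 2.1. Fractional order derivatives

With terminals at infinity, the Riemann–Liouville derivatives are (see [12])
$$d^s_{L/R}\,g(t)=\frac{s}{\Gamma(1-s)}\int_0^\infty\frac{g(t)-g(t\mp y)}{y^{1+s}}\,dy,\qquad d_C^s=\tfrac12(d_L^s-d_R^s).$$
Their symbols $m(\xi)$ are $(i\xi)^s$, $(-i\xi)^s$ and $i\sin(\pi s/2)\operatorname{sgn}(\xi)|\xi|^s$, and $(d_L^s)^*=d_R^s$. We write $d^s$ for the one in use, and $\partial_j^s$ for its action on the $j$-th variable. The seminorm $TV^s_{\ell^p}(v)$ is the $\ell^p$-mass of the measure $\nabla^sv$ over one period. The normalizing factor of [9] is absorbed in $\alpha$.

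Let $\eta$ be a test function. Splitting the integral at $y=(1+|z|)/2$ gives
$$|\partial_1^s\eta(z)|+|(\partial_1^s)^*\eta(z)|\le Cw(z)+C(1+|z|)^{-1-s}(1+|z_2|)^{-3},\tag{2.1}$$
and symmetrically for $\partial_2^s$.

Fix $0\le\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. Let $k_h$ be $\chi(\cdot/h)$ times the fundamental solution of $d^s$ that is homogeneous of degree $s-1$. Then $\tilde k_h:=\delta_0-d^sk_h=h^{-1}\tilde k_1(\cdot/h)$ is smooth. With $*_j$ denoting convolution in $z_j$,
$$U=k_h*_j\partial_j^sU+\tilde k_h*_jU,\qquad \|k_h\|_{L^1}\le Ch^s,\qquad |\tilde k_1|+|\tilde k_1'|\le C(1+|t|)^{-1-s}.\tag{2.2}$$

The symbol of $\nabla^s$ is singular on the axes, so we shall often test with
$$\mathcal P:=\partial_1^{10}\partial_2^{10}\,C_c^\infty(\mathbb R^2).$$
Call a multiplier $g$ *admissible* if it is homogeneous of a degree in $[-2,2]$, is smooth off the axes, and satisfies $|\partial^\beta g|\le C_\beta|\xi_1|^{-\beta_1}|\xi_2|^{-\beta_2}$ on the unit circle. For $P\in\mathcal P$, the function $g\hat P$ is then $C^5$, and its derivatives up to order five decay rapidly and vanish at $0$. Hence $g(D)P$ and its derivatives are $O(|z|^{-5})$, and $g(D)P$ is orthogonal to affine functions.

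### 2.2. The dual field and the excess

Put $\zeta:=2(f-u)/\alpha$, and write $\nabla^su=\sigma|\mu|$ with $|\sigma|_p=1$. By minimality, $\int_Q\zeta v\le TV^s_{\ell^p}(v)$ for all $v\in L^2$, with equality for $v=u$. The Hahn–Banach theorem gives $\varphi\in L^\infty$ with $|\varphi|_{p'}\le1$ and
$$\int_Q\zeta v=\int_Q\varphi\cdot\nabla^sv\qquad\text{whenever }v\in L^2,\ \nabla^sv\in L^1 .$$

The map $f\mapsto u$ is nonexpansive in $L^2$ and commutes with translations. Hence
$$\|\Delta_hu\|_{L^2}^2+\|\Delta_h\zeta\|_{L^2}^2\le C\|\Delta_hf\|_{L^2}^2\le C|h|.$$
For every even probability density $k$ it follows that
$$\int_Q(1-\sigma\cdot k*\varphi)\,d|\mu|=\int_Q\zeta\,(u-k*u)=\frac12\int k(h)\int_Q\Delta_h\zeta\,\Delta_hu\,dx\,dh\le C\int|h|\,k(h)\,dh.\tag{2.3}$$

To a pair $(x,r)$, consisting of a point and a scale, we attach
$$U:=u(x+r\,\cdot),\qquad Z:=\zeta(x+r\,\cdot),\qquad \phi:=\varphi(x+r\,\cdot),\qquad M:=\nabla^sU=\sigma|M| .$$
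By periodization, every test function $\eta$ satisfies
$$\langle\phi,\nabla^s\eta\rangle=r^s\langle Z,\eta\rangle.\tag{2.4}$$
Let $\bar\phi:=\int w\phi$ and $\bar M:=\int w\,dM$. The *excess* is
$$e=e_r(x):=\iint w(y)w(y')\big(1-\sigma(y)\cdot\phi(y')\big)\,dy'\,d|M|(y).$$
The integrand is nonnegative, so $e_r(x)\le Ce_r(x')$ when $|x-x'|\le r$. Moreover
$$|\bar M|_p\le\int w\,d|M|=\bar\phi\cdot\bar M+e.\tag{2.5}$$
Taking $k=w_r*w_r$ in (2.3) gives $\int_Qe_r\le Cr^{1+s}$.

For $h\le1$ let $M_h:=K_h*M$ and $\mathcal D_h:=|M_h|_p-\phi\cdot M_h\ge0$. We have
$$\mathcal D_h(y')\le\int K_h(y'-y)\big(1-\sigma(y)\cdot\phi(y')\big)\,d|M|(y),$$
and $K_h(y'-y)\le C\int_{B_h(y')}w_h(y-z)w_h(y'-z)\,dz$. Therefore
$$\int_{B_R}\mathcal D_h\le Ch^{-s}\int_{B_{2R}}e_{hr}(x+rz)\,dz\qquad(R\ge1).\tag{2.6}$$

Finally, let $\operatorname{osc}_r(x)$ be the mean of $|u(y)-u(y')|^2$ over $y,y'\in x+[-r,r]^2$. The measures
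$$\lambda_r:=\big(r^{-1-s}e_r+r^{-1}\operatorname{osc}_r\big)\,dx$$
satisfy $\lambda_r(Q)\le C$ for all $r>0$.

### 2.3. Choice of the jump point

By a dyadic number we mean an integer power of $2$. Let $W(t):=\max\{t,1/t\}^s$.

**Proposition 2.1.** *For $\mathcal H^1$-a.e. $x_0\in J_u$, with normal $\nu_0$, there exist a $C^1$ arc $\Sigma$ normal to $\nu_0$ at $x_0$, a compact set $E\subset\Sigma$ containing $x_0$, and a sequence of pairs of dyadic numbers $l<L$ tending to $0$, with the following properties.*

1. *The numbers $\varepsilon:=l^{s/2}$, $\Lambda:=\varepsilon L/l$ and $\omega:=L^{-1}\mathcal H^1(\Sigma\cap B_{2L}(x_0)\setminus E)$ satisfy $\Lambda\to\infty$, $\Lambda\le|\log l|$ and $\omega\Lambda^2\to0$.*
2. *As $E\ni y\to x_0$ and $r\to0$, the functions $U$ and $Z$ of the pair $(y,r)$ converge in $L^1_{loc}$, modulo constants, to*
$$U^\infty:=[u](x_0)\,1_{\{z\cdot\nu_0>0\}},\qquad Z^\infty:=[\zeta](x_0)\,1_{\{z\cdot\nu_0>0\}}.$$
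3. *$\lambda_r(B_R(x_0))\le CR\min\{W(r/l),W(r/L)\}$ for all dyadic $r$ and all $R\le10$.*

*Proof.* By [6], $J_u$ is covered up to a null set by countably many short $C^1$ arcs $\Sigma$. On each of them $f$ has one-sided $L^1$ limits a.e. [1, Theorem 3.77]. By the theorems of Lusin and Egorov, almost all of $J_u\cap\Sigma$ is covered by compact sets $E$ on which the blow-ups of $u$ and $f$ converge uniformly and vary continuously. At a density point of $E$, the blow-up of $u$ is then invariant along the tangent of $\Sigma$. This gives Assertion 2.

By Egorov's theorem again, it suffices to consider a set of density points on which $\omega\to0$ uniformly as $L\to0$. We can then choose $L=L(l)$, independently of the point, so that Assertion 1 holds.

For each $l$, the measure
$$\lambda:=\sum_{r\text{ dyadic}}\big(W(r/l)^{-1}+W(r/L)^{-1}\big)\lambda_r$$
has mass at most $C$ on $Q$. By Vitali's covering lemma, the points $x\in\Sigma$ with $\sup_{R\le10}\lambda(B_R(x))/R>A$ have length at most $C/A$. By Fatou's lemma, for a.e. $x_0$ this supremum stays bounded along some sequence $l\to0$. ∎

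Until the end of Section 3 we fix such a point, with both components of $\nu_0$ nonzero. All limits are taken along its sequence, and constants do not depend on $l$. In the variables of the pair $(x_0,l)$, Assertion 3 and (2.6) give
$$\int_{B_R}e_l(x_0+lz)\,dz\le CR\varepsilon^2,\qquad\int_{B_R}\mathcal D_h\le CRh^{1-s}\varepsilon^2\tag{2.7}$$
for $1\le R\le1/l$ and dyadic $h\le1$.

Since $u$ may be unbounded, the slowly decaying term in (2.1) requires control of $u$ on thin rectangles.

**Definition 2.2.** A pair $(x,r)$ is *$A$-tame* if there is $c\in\mathbb R$ with the following property. For every dyadic $R\ge1$, the mean of $|U-c|$ over each axis-parallel rectangle in $[-R,R]^2$ with sides $1$ and $2R$ is at most $AR^{s/2}$.

Suppose that a sequence of pairs is $A$-tame and that $U$ converges in $L^1_{loc}$ modulo constants. Then, by (2.1), $M$ converges on every test function to the fractional gradient of the limit.

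**Lemma 2.3.** *Let $r\le R$ be dyadic, and suppose that $[r,R]$ contains $l$ or $L$. Let $|x-x_0|\le2R$. Then the mean of $|u|$ over any axis-parallel rectangle in $x+[-R,R]^2$ with sides $r$ and $2R$ is at most $C(R/r)^{s/2}$.*

*Proof.* By periodicity we may assume $R\le1$. Double the width $t$ of the rectangle repeatedly until it fills the square. At each step, cut the doubled rectangle into squares of side $2t$ and apply the Cauchy–Schwarz inequality. This shows that the mean of $|u|$ changes by at most
$$C\big(\lambda_{2t}(B_{4R}(x_0))/R\big)^{1/2}.$$
By Proposition 2.1, these numbers sum to at most $C(R/r)^{s/2}$. The mean over the whole square is bounded, because $x_0$ is a jump point. ∎

In particular the pairs $(x_0,l)$ are uniformly tame, and for them
$$\langle M,\eta\rangle\to\langle M^\infty,\eta\rangle\quad\text{for all test functions }\eta,\qquad M^\infty:=\nabla^sU^\infty.\tag{2.8}$$

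We now use the symmetries of the problem. The map $x\mapsto-x$ exchanges left and right derivatives. Reflecting one coordinate preserves the central problem. We may also reverse $\nu_0$ and change the sign of $f$. So we assume $[u]>0$, and only three cases remain. Here $\nu_0=(\nu_1,\nu_2)$, $t=z\cdot\nu_0$ and $c>0$.

- **(L)** The derivative is left-sided and $\nu_1,\nu_2>0$. Then $M^\infty=\rho\,a_0$ with $\rho=c\,t_+^{-s}$.
- **(C)** The derivative is central-sided and $\nu_1,\nu_2>0$. Then $M^\infty=\rho\,a_0$ with $\rho=c|t|^{-s}$.
- **(X)** The derivative is left-sided and $\nu_1>0>\nu_2$. Then $M^\infty=c\,(\nu_1^s\,t_+^{-s},\,-|\nu_2|^s\,t_-^{-s})$.

In (L) and (C) we have set $a_0:=a(\nu_0)$, where $a(\nu):=(\nu_1^s,\nu_2^s)/|(\nu_1^s,\nu_2^s)|_p$. We also put $\tau_0:=\nu_0^\perp$.

## 3. Edges of the reconstructed image

Since $[f]=[u]+\frac\alpha2[\zeta]$, Theorem 1.1 amounts to three statements. Case (X) does not occur if $p>1$. In cases (L) and (X) we have $[\zeta]\ge0$. In case (C) we have $[\zeta]=0$.

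### 3.1. Forbidden orientations

**Proposition 3.1.** *If $p>1$, then case (X) does not occur.*

*Proof.* By (2.7), $e_l(x_0)\le C\varepsilon^2\to0$. Hence (2.5), (2.8) and lower semicontinuity give
$$\int w|M^\infty|_p\le\Big|\int wM^\infty\Big|_p.$$
In case (X) the two components of $M^\infty$ have constant signs and live on disjoint half-planes. So the left side equals $|\int wM^\infty|_1$. Both components of $\int wM^\infty$ are nonzero, which forces $p=1$. ∎

### 3.2. Contrast for the norms $\ell^1$ and $\ell^\infty$

For $P\in\mathcal P$ let $P^\flat(t):=\int P(t\nu_0+y\tau_0)\,dy$. These functions fill the space $\mathcal P^\flat:=\{\eta^{(20)}:\eta\in C_c^\infty(\mathbb R)\}$, and $(\partial_j^sP)^\flat=m(\nu_jD)P^\flat$. For every $p$, our blow-up will end in the following lemma.

**Lemma 3.2.** *Let $\Psi,\Psi'$ be nonnegative measures on $\mathbb R$ that integrate $(1+|t|)^{-3}$, and let $j\in\mathbb R$.*

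1. *Suppose that $j\int_0^\infty g=-\langle\Psi,d_C^sg\rangle$ for all $g\in\mathcal P^\flat$, and that $\Psi\le Ct^{2s}dt$ on $(0,1)$. Then $j=0$.*
2. *Suppose that $j\int_0^\infty g=-\langle\Psi,d_L^sg\rangle+\langle\Psi',d_R^sg\rangle$ for all $g\in\mathcal P^\flat$, that $\Psi=0$ on $(0,\infty)$, and that $\Psi'=0$ on $(-\infty,0)$. Suppose also that either $\Psi'=0$, or $(\Psi+\Psi')([-h,h])=O(h)$ as $h\to0$. Then $j\ge0$.*

*Proof.* In Assertion 1 the equation determines $\hat\Psi$ away from the origin. So $\Psi$ equals $cj|t|^s$ plus a polynomial, with $c\ne0$. This is $O(t^{2s})$ as $t\searrow0$ only if $j=0$.

If $\Psi'=0$ in Assertion 2, then in the same way $\Psi$ equals $j\,t_-^s/\Gamma(1+s)$ plus a polynomial. The polynomial vanishes on $(0,\infty)$, so $j\ge0$.

In the remaining case, consider the distributions
$$\eta\mapsto\langle\Psi,d_L^s\eta^{(20)}\rangle\qquad\text{and}\qquad\eta\mapsto\langle\Psi',d_R^s\eta^{(20)}\rangle .$$
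They are supported in $(-\infty,0]$ and $[0,\infty)$ respectively. Their difference is supported at $0$, hence so is each of them. Thus $\Psi$ is a finite combination of the homogeneous distributions $t_-^{s+i}$, and $\Psi'$ of the distributions $t_+^{s+i}$, with $i\in\mathbb Z$. The bound $O(h)$ excludes $i<0$. So the coefficients $c,c'$ of the terms with $i=0$ are nonnegative, and the equation gives $j=\Gamma(1+s)(c+c')$. ∎

**Proposition 3.3.** *Let $p\in\{1,\infty\}$ and let $\nu_0$ be oblique. Then $[\zeta]\ge0$ in cases (L) and (X), and $[\zeta]=0$ in case (C).*

*Proof.* By Proposition 3.1, $p=1$ in case (X). Since $\nu_0$ is oblique, the dual unit ball has a vertex $v^*$ with $v^*\cdot M^\infty=|M^\infty|_p$, such that
$$|X|_p-Y\cdot X\ge c\,|v^*-Y|\qquad\text{for }|Y|_{p'}\le1\text{ and }X\text{ near }\textstyle\int wM^\infty .$$
Apply this to $X=\bar M$ at the pairs $(x_0+ly\tau_0,l)$, and use (2.5), (2.7) and (2.8). For fixed $R\ge1$ and small $l$ we obtain, in the variables of $(x_0,l)$,
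$$\int_{-R}^R\int w(z-y\tau_0)\,|v^*-\phi(z)|\,dz\,dy\le CR\varepsilon^2 .$$
Along a subsequence, $\varepsilon^{-2}(v^*-\phi)$ therefore converges to a vector measure $\Phi^0$.

Since $\nabla^sP=o(w)$ for $P\in\mathcal P$, (2.4) gives
$$\langle Z^\infty,P\rangle=-\langle\Phi^0,\nabla^sP\rangle.\tag{3.1}$$
Also $\mathcal D_h\ge(v^*-\phi)\cdot M_h$, and $M_h\to M_h^\infty$ locally uniformly. By (2.7), the nonnegative measure $M_h^\infty\cdot\Phi^0$ has mass at most $CRh^{1-s}$ on $B_R$.

Now average the translates of $\Phi^0$ by $y\tau_0$, with weight proportional to $\chi(y/R)$, and let $R\to\infty$ along a subsequence. The limit $\Phi$ is invariant along $\tau_0$, integrates $w$, and satisfies (3.1). Viewed as a measure in $t$, it satisfies
$$\int_{\mathbb R}M_h^\infty\cdot d\Phi\le Ch^{1-s}.\tag{3.2}$$

In cases (L) and (C) put $\Psi:=\nu_1^s\Phi_1+\nu_2^s\Phi_2\ge0$. Letting $h\to0$ in (3.2) shows that $\Psi=0$ on $(0,\infty)$. Lemma 3.2 applies, with $\Psi'=0$ in case (L).

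In case (X) put $\Psi:=\nu_1^s\Phi_1\ge0$ and $\Psi':=-|\nu_2|^s\Phi_2\ge0$. By (3.2) they vanish on $(0,\infty)$ and $(-\infty,0)$ respectively. Both components of $M_h^\infty$ have modulus at least $ch^{-s}$ on $[-h,h]$, so $(\Psi+\Psi')([-h,h])\le Ch$. Lemma 3.2 applies again. ∎

### 3.3. Contrast for the norms $\ell^p$ with $1<p<\infty$

**Proposition 3.4.** *Let $1<p<\infty$. Then $[\zeta]\ge0$ in case (L), and $[\zeta]=0$ in case (C).*

The proof has three parts. We introduce a moving frame, follow the edge at resolution $l$ over the length $L$, and average along it.

#### 3.3.1. The moving frame

Let $X^*$ denote the gradient of $|\cdot|_p$ at $X\ne0$. The unit circles of $\ell^p$ and $\ell^{p'}$ are strictly convex. Near $a_0$ and $a_0^*$ they are smooth, with positive curvature. Let $|a|_p=|\sigma|_p=1$ and $|Y|_{p'}\le1$, with $a$ near $a_0$. Then
$$\begin{gathered}|Y-a^*|^2\le C(1-a\cdot Y),\qquad |\sigma-a|^2\le C(1-\sigma\cdot Y)+C(1-a\cdot Y),\\ 1-\sigma\cdot Y\le C(1-a\cdot Y)+C|\sigma-a|^2 .\end{gathered}\tag{3.3}$$
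The last two inequalities follow from the first, from $1-\sigma\cdot a^*\asymp|\sigma-a|^2$, and from the identity
$$1-\sigma\cdot Y=(1-a\cdot Y)+(1-\sigma\cdot a^*)-(\sigma-a)\cdot(Y-a^*).$$
Suppose that at some pair $\bar a:=\bar M/|\bar M|_p$ is near $a_0$ and $e\le|\bar M|_p$. Then (2.5) and (3.3) give
$$\int w\,(1-\bar a\cdot\phi)\le\frac e{|\bar M|_p},\qquad\int w|\sigma-\bar a|^2\,d|M|\le Ce.\tag{3.4}$$

For a unit vector $\nu$ near $\nu_0$ we put $\tau:=\nu^\perp$, $a:=a(\nu)$, $b:=(a^*)^\perp$, and
$$\psi:=1-a\cdot\phi\ge0,\qquad\theta:=b\cdot\phi,\qquad N:=a^\perp\cdot M .$$
Thus $\theta$ and $N$ measure the rotation of $\phi$ and $M$ relative to the frame. By (3.3), $\theta^2\le C\psi$. Every vector $X$ satisfies
$$X=(a^*\cdot X)\,a+(a^\perp\cdot X)\,b,\qquad\phi\cdot X=(1-\psi)\,a^*\cdot X+\theta\,a^\perp\cdot X.\tag{3.5}$$

The symbol $a_1m(\xi_2)-a_2m(\xi_1)$ of $a^\perp\cdot\nabla^s$ vanishes exactly on $\mathbb R\nu$, and only to first order. Hence
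$$a^\perp\cdot\nabla^s=\partial_\tau G_\nu,$$
where the symbols of $G_\nu$ and $G_\nu^{-1}$, and their $\nu$-derivatives, are admissible uniformly in $\nu$. With $H_\nu:=(G_\nu^*)^{-1}$ we get
$$\langle\partial_\tau U,P\rangle=\langle N,H_\nu P\rangle,\qquad|\langle\partial_\tau U,P\rangle|\le C_P\int w\,d|N|\qquad(P\in\mathcal P).\tag{3.6}$$

Choose $P_i\in\mathcal P$, $i\ge1$, such that any locally integrable function annihilating all $P_i$ annihilates $\mathcal P$. We measure the distance from the model by
$$\delta=\delta(x,r):=\sum_i2^{-i}\min\Big\{1,\frac{|\langle U-U^\infty,P_i\rangle|}{1+C_{P_i}}\Big\}.$$

**Lemma 3.5.** *Along any sequence of $A$-tame pairs with $e+\delta\to0$, we have $U\to U^\infty$ in $L^1_{loc}$ modulo constants, and $\bar\phi\to a_0^*$. Moreover $M\to\rho a_0$ and $|M|\to\rho$ on every continuous function that is $O(w)$.*

*Proof.* Subtract the constants of Definition 2.2. By (2.1) and (2.5), $\int w\,d|M|$ is bounded. On each ball, (2.2) shows that translating $U$ by $t$ along a coordinate direction changes it in $L^1$ by at most $Ch^s+C_h|t|$. Along a subsequence, therefore, $U\to\tilde U$ in $L^1_{loc}$ and $\bar\phi\to Y$.

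Let $\tilde M:=\nabla^s\tilde U$. By (2.5),
$$\int w\,d|\tilde M|\le\lim\int w\,d|M|=Y\cdot\int w\,d\tilde M\le\int w\,d|\tilde M| .$$
So no mass is lost. By strict convexity, $\tilde M=\sigma_0|\tilde M|$ with $\sigma_0$ constant.

Since $\delta\to0$, we have $\partial_1^{10}\partial_2^{10}(\tilde U-U^\infty)=0$. Mollify this difference. By tameness, the modulus of each of its derivatives has mean $O(R^{s/2})$ over the central segment of length $2R$ of any fixed axis-parallel line. A polynomial with this growth is constant. Using this in each variable in turn gives
$$\tilde U=U^\infty+g_1(z_1)+g_2(z_2),\qquad \tilde M=\rho a_0+(d^sg_1,d^sg_2).$$
Apply $\partial_1\partial_2$ to the equation $\sigma_0^\perp\cdot\tilde M=0$. This gives $\sigma_0=\pm a_0$, and the equation then says that $d^sg_1(z_1)$ and $d^sg_2(z_2)$ are proportional. So both are constant.

The mean of $|g_j|$ on $[-R,R]$ is $O(R^{s/2})$. Testing with $\chi(\cdot/R)$ and letting $R\to\infty$ shows that $d^sg_j=0$. So $g_j$ is a polynomial, and hence constant. Thus $\tilde M=\rho a_0$ and $Y=a_0^*$. The last assertion follows because no mass is lost. ∎

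Fix an even $P_0\in\mathcal P$ with $P_0^\flat(0)>0$, and let $V_r(x):=\langle U,P_0\rangle$. For the model $U^\infty$, the corresponding function depends only on $t$, vanishes at $0$, and has positive derivative on some interval $[-c_0,c_0]$ with $c_0<\frac14$. We use the zero set of $V_r$ to locate the edge at scale $r$. *From now on, the frame at $(x,r)$ is given by $\nu:=\nabla V_r(x)/|\nabla V_r(x)|$.*

**Lemma 3.6.** *If $(x,r)$ is $A$-tame and $e+\delta$ is small enough, depending on $A$, then*
$$\int w\,\big(\psi+|\phi-a^*|^2\big)+\int w|\sigma-a|^2d|M|\le Ce,\qquad\int w\,d|N|\le C\sqrt e.\tag{3.7}$$
*Along a level curve of $V_r$ consisting of such points, $\nu$ and $\delta$ vary at a rate at most $C\sqrt e/r$.*

*Proof.* By Lemma 3.5, $\bar M$ and $r\nabla V_r$ are close to their model values. So (3.4) applies, and $\int w\,d|M|\le C$. Define $\bar\nu$ by $a(\bar\nu)=\bar a$. Using (3.6) in the frame $\bar\nu$ and the Cauchy–Schwarz inequality, we get $|\bar\nu^\perp\cdot r\nabla V_r|\le C\sqrt e$. Hence $|a-\bar a|\le C\sqrt e$, and (3.7) follows from (3.3) and (3.4). For the last assertion, apply (3.6) to $\partial_1P_0$, $\partial_2P_0$ and the $P_i$. ∎

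#### 3.3.2. Following the edge

The set $E$ may have gaps much longer than $l$. We show that the edge continues across them. For dyadic $r\in[l,L]$ and $|x-x_0|\le4L$, Proposition 2.1 gives $e_r(x)\le Cr^{s-1}(r/l)^sL$. Hence, uniformly in such $x$ and $r$,
$$(r/l)^{1-s}e_r(x)\le Cl^s(L/l)^{1+s}\le C\Lambda^2\,l^{s(1-s)/2}\to0.\tag{3.8}$$

By strict convexity, there are $\kappa,C_1,C_2>0$ such that
$$1\le C_1\sigma_j+C_2(1-\sigma\cdot Y)\qquad(j=1,2)\tag{3.9}$$
whenever $|\sigma|_p=1$, $|Y|_{p'}\le1$ and $|Y-a_0^*|\le\kappa$. Call a pair *good* if
$$|\bar\phi-a_0^*|\le\kappa\qquad\text{and}\qquad\inf_c\int_{B_{10}}|U-U^\infty-c|\le1 .$$

**Lemma 3.7.** *There is $A_0$ such that the following holds for small $l$. Let $r\in[l,L]$ be dyadic and $|x-x_0|\le2L$. Suppose that for each dyadic $r'\in[2r,L]$ there is a good pair $(x',r')$ with $|x'-x|\le r'$. Then $(x,r)$ is $A_0$-tame.*

*Proof.* Work in the variables of $(x,r)$, and subtract from $U$ its mean over $B_1$. Summing the oscillations at the good pairs, we find that the mean of $|U|$ over $[-2R,2R]^2$ is at most $C\log(2R)$ for $1\le R\le L/r$. Likewise, the subtracted constant is $O(\log(2L/r))$.

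Let $S_R$ be the supremum of the means of $|U|$ over the rectangles of Definition 2.2, and put
$$\tilde S_R:=\sum_{i\ge1}2^{-is}S_{2^iR}.$$
Lemma 2.3 gives $S_R\le CR^{s/2}$ for $R\ge L/r$. Also $S_1\le2S_2$.

Now let $2\le R<L/r$. By symmetry it suffices to consider a rectangle $[-R,R]\times I$. Use (2.2) with $j=2$ and $h=\vartheta R$, where $\vartheta<\frac12$. The mean of $|\tilde k_h*_2U|$ over the rectangle is at most
$$C_\vartheta\log(2R)+C\vartheta^s\tilde S_R .$$
The mean of $|k_h*_2M_2|$ is at most
$$\frac1R\int\chi\Big(\frac{z_1}{2R}\Big)\,g(z_2)\,d|M|,\qquad g(z_2):=\int_I|k_h(y-z_2)|\,dy .$$
Here $g\le C$, $\int g\le C(\vartheta R)^s$, and $g$ is supported in $[-2R,2R]$.

Let $Y$ be the vector $\bar\phi$ of the good pair $(x',Rr)$. By (3.9),
$$|M|\le C_1M_1+C_2(1-\sigma\cdot Y)|M| .$$
In the first term we move $\partial_1^s$ onto $\chi(z_1/2R)$, which produces a function bounded by $CR^{-s}(1+|z_1|/R)^{-1-s}$. So this term contributes at most $C\vartheta^s\tilde S_R$. The second term contributes at most $CR^{1-s}e_{Rr}(x')$, which is bounded by (3.8). Altogether,
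$$S_R\le C_\vartheta\log(2R)+C\vartheta^s\tilde S_R .$$
The finite number $S:=\sup_RR^{-s/2}S_R$ thus satisfies $S\le C_\vartheta+C\vartheta^sS$. We conclude by fixing $\vartheta$ small. ∎

**Lemma 3.8.** *For small $l$, the set $\{V_l=0\}$ contains a smooth graph $\Gamma\subset B_{2L}(x_0)$ over the segment $x_0+[0,L]\tau_0$, with the following properties. The pairs $(x,l)$, $x\in\Gamma$, are $A_0$-tame, and $\sup_\Gamma\delta(\cdot,l)\to0$. Every point of $E$ over the segment is within $o(l)$ of the point of $\Gamma$ with the same projection.*

*Proof.* Suppose that the function $U$ of a pair $(x,r)$ is close to $U^\infty$ in $L^1_{loc}$ modulo constants. Then $V_r$ has exactly one zero $\Pi_r(x)$ on $x+[-c_0r,c_0r]\nu_0$. This zero is simple, and $|\Pi_r(x)-x|/r$ is small.

By Proposition 2.1, this applies uniformly to all $y\in E$ over the segment and all $r\le2L$. Let $\delta_1\to0$ be the supremum of $\delta(\Pi_r(y),r)$ over these pairs.

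Let $\Gamma_{2L}$ be the part of $\Sigma$ over the segment, and set $\Gamma_r:=\Pi_r(\Gamma_{2r})$ for $r=L,L/2,\dots,l$. We show by downward induction that

- $\Gamma_r$ is well defined and contains all the points $\Pi_r(y)$;
- the pairs $(x,r)$, $x\in\Gamma_r$, are $A_0$-tame and satisfy $\delta\le\delta_1+C\Lambda\sqrt\omega$.

This bound tends to $0$ and does not depend on $r$. So the smallness required of $l$ below is the same at every step.

At the points of $\Gamma_{2r}$, the function $U$ is uniformly close to the model at scale $2r$, and hence at scale $r$. For $r=L$ this holds because $x_0$ is a jump point. For $r<L$ it follows from the induction hypothesis, (3.8) and Lemma 3.5. Hence $\Gamma_r$ is a well-defined smooth graph of small slope, on which $\delta(\cdot,r)$ is small. By uniqueness of the zero, it contains the points $\Pi_r(y)$.

For $2r\le r'\le L$, the pairs $(x',r')$ with $x'\in\Gamma_{r'}$ are good by Lemma 3.5, and $\Gamma_r$ lies within $c_0r'$ of $\Gamma_{r'}$. So Lemma 3.7 gives tameness, and Lemma 3.6 applies on $\Gamma_r$.

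Each point of $\Gamma_r$ is joined to some $\Pi_r(y)$ by an arc of length at most $C\omega L$. By Proposition 2.1,
$$\int_{\Gamma_r}e_r\,d\mathcal H^1\le \frac Cr\int_{B_{4L}(x_0)}e_r\le Cr^s(r/l)^sL .$$
So along that arc $\delta$ changes by at most
$$\frac Cr(\omega L)^{1/2}\big(r^s(r/l)^sL\big)^{1/2}=C\Lambda\sqrt\omega\,(l/r)^{1-s}.$$
This closes the induction, and we take $\Gamma:=\Gamma_l$. ∎

#### 3.3.3. Averaging along the edge

*Proof of Proposition 3.4.* Rescale by $l$, and parametrize $\Gamma$ by arclength as $\gamma:[0,T]\to\mathbb R^2$, with $\gamma'=\tau$. Then $T\asymp\Lambda/\varepsilon$. The objects $U,Z,M,\phi,\nu,\psi,\theta,N,e$ now refer to scale $l$ at the moving point $\gamma$. A prime denotes the derivative along the curve, and $\mathbb E$ the mean over $[0,T]$.

By (2.7), $\mathbb Ee\le C\varepsilon^2$. After discarding at most half of the curve, we may assume that $e\le C\varepsilon^2$ at both ends. The convergences of Lemma 3.5, and $\nu\to\nu_0$, are uniform along the curve. We write
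$$X\approx X'\qquad\text{if}\qquad\mathbb E|X-X'|^2=o(\varepsilon^2).$$

**Step 1: an orthogonality relation.** Let $P\in\mathcal P$ or $P\in G_{\nu_0}^{-1}\mathcal P$, and put
$$q:=\langle\theta,G_\nu P\rangle=\langle\phi,b\,G_\nu P\rangle .$$
Then $|q|\le C\sqrt e$. When we differentiate $q$, the motion of the point contributes $-\langle\theta,a^\perp\cdot\nabla^sP\rangle$. The rotation of the frame contributes $O(|\nu'|\sqrt e)$ by (3.7), because $\partial_\nu(bG_\nu P)$ has mean zero. By (2.4) and (3.5),
$$q'=-\varepsilon^2\langle Z,P\rangle-\langle\psi,a^*\cdot\nabla^sP\rangle+O(|\nu'|\sqrt e).\tag{3.10}$$
The quantity $\langle Z,P\rangle$ is bounded, by tameness and because $f\in L^\infty$. Hence $\mathbb E|q'|\le C\varepsilon^2$.

For $\tilde P\in\mathcal P$ let $F:=\langle U-U^\infty,G_{\nu_0}^*\tilde P\rangle$. Then $F\to0$ uniformly. As in (3.6),
$$F'=\langle N,H_\nu G_{\nu_0}^*\tilde P\rangle\approx\langle N,\tilde P\rangle .$$
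Integration by parts gives
$$|\mathbb E\,qF'|\le C(\varepsilon/T+\varepsilon^2)\sup|F|=o(\varepsilon^2).$$
If $q$ is built from $G_{\nu_0}^{-1}P$, then $q\approx\langle\theta,P\rangle$. We conclude that
$$\mathbb E\big[\langle\theta,P\rangle\langle N,\tilde P\rangle\big]=o(\varepsilon^2)\qquad\text{for all }P,\tilde P\in\mathcal P.\tag{3.11}$$

**Step 2: more test functions.** We claim that (3.11) also holds for $\eta,\tilde\eta\in C_c^\infty$ in place of $P,\tilde P$, provided that $\int\eta=0$ and $\tilde\eta$ is orthogonal to affine functions.

Fix a large $R_0$, and let $R\in[R_0,2R_0]$. The function $\Delta_{(-R,0)}^{10}\Delta_{(0,-R)}^{10}\eta$ belongs to $\mathcal P$. It differs from $\eta$ by a fixed linear combination of the translates $\eta(\cdot-z)$, where
$$z=Rv,\qquad v\in\{0,\dots,10\}^2\setminus\{0\}.$$
The same holds for $\tilde\eta$. Note that $v\cdot\nu_0>0$.

Let $e^z$ and $a^z$ be the excess and the direction of $\bar M$ at the point $\gamma+z$. For $l$ small, depending on $R_0$, Lemma 3.5 shows that $a^z$ is near $a_0$ and that $cR^{-s}\le|\bar M|_p\le C$ there. It also shows that
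$$|\langle M,\tilde\eta(\cdot-z)\rangle|\le CR^{-2-s}.$$
By (3.8) we may apply (3.4) at $\gamma+z$. Together with (3.3), it gives
$$\int w(\cdot-z)\,|\phi-(a^z)^*|^2\le CR^se^z,\qquad|(a^z)^\perp\cdot\langle M,\tilde\eta(\cdot-z)\rangle|^2\le Ce^z .$$
Compare the first bound with (3.7) on $B_1(z)$, where $w\ge cR^{-4}$. This yields $|a-a^z|^2\le CR^4e+CR^se^z$. Therefore
$$\langle\theta,\eta(\cdot-z)\rangle^2\le CR^se^z,\qquad\langle N,\tilde\eta(\cdot-z)\rangle^2\le Ce^z+CR^{-2s}e .$$

The map $(y,R)\mapsto\gamma(y)+Rv$ is injective, with Jacobian bounded below. So by (2.7), the average of $\mathbb Ee^z$ over $R\in[R_0,2R_0]$ is at most $C\varepsilon^2/R_0$. Thus the translates have mean square at most
$$C(R_0^{s-1}+R_0^{-2s})\,\varepsilon^2 .$$
Apply (3.11) to the finite differences of $\eta$ and $\tilde\eta$, and average over $R$ using dominated convergence. Letting first $l\to0$ and then $R_0\to\infty$ proves the claim.

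**Step 3: linearization.** Let $\Omega:=\{z\cdot\nu_0>0\}$ in case (L), and $\Omega:=\{z\cdot\nu_0\ne0\}$ in case (C). Fix a compact set $D\subset\Omega$ and a small dyadic $h$. Put $\rho_h:=K_h*\rho$ and $N_h:=K_h*N$. Then $M_h\to\rho_ha_0$ uniformly on $D$, and by (2.7)
$$\mathbb E\int_D\mathcal D_h\le C_Dh^{1-s}\varepsilon^2.\tag{3.12}$$
By (3.3), $|\phi-M_h^*|^2\le C_D\mathcal D_h$ on $D$. Expanding $X\mapsto b\cdot X^*$ at $a$ and using (3.5), we get
$$\theta=c_1N_h/\rho_h+o(|N_h|)+O(\sqrt{\mathcal D_h})\qquad\text{on }D .$$
Here $c_1>0$ is the second derivative of $|\cdot|_p$ at $a_0$ in the direction $(a_0^*)^\perp$.

Test this with $\eta\rho$, where $\eta\in C_c^\infty(\Omega)$. Let $l\to0$ and then $h\to0$, noting that $K_h*(\eta\rho/\rho_h)\to\eta$ uniformly. We obtain
$$\langle\theta,\eta\rho\rangle\approx c_1\langle N,\eta\rangle.\tag{3.13}$$

**Step 4: the frame does not rotate.** Suppose that $\eta\in C_c^\infty(\Omega)$ is orthogonal to $\rho$ and to affine functions. Apply Step 2 to the pair $\eta\rho,\eta$. With (3.13), this gives $\langle N,\eta\rangle\approx0$.

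By (3.7), every continuous $g=O(w)$ satisfies
$$\langle N,g\rangle^2\le Ce\int g^2w^{-1}\,d|M|=Ce\Big(\int g^2w^{-1}\rho+o(1)\Big).\tag{3.14}$$
In case (L), it follows that $\langle N,g\rangle\approx0$ when $g$ is supported in $\{z\cdot\nu_0<0\}$. We can correct the moments of $\eta$ with such a function. So in case (L), orthogonality to affine functions is not needed.

By linear algebra, there are an affine function $\mathfrak a$ and a number $\beta$, varying along the curve, such that
$$\langle N,g\rangle\approx\int(\mathfrak a+\beta\rho)\,g\qquad\text{for all }g\in C_c^\infty(\Omega).\tag{3.15}$$
The number $\beta$ and the coefficients of $\mathfrak a$ are $O(\sqrt e)$, and $\mathfrak a=0$ in case (L). By (3.14) and approximation, (3.15) extends to all continuous $g=O(w)$.

Since $\Gamma$ is a level curve of $V_l$, and $H_{\nu_0}P_0$ is orthogonal to affine functions,
$$0=\langle\partial_\tau U,P_0\rangle=\langle N,H_\nu P_0\rangle\approx\beta\int\rho\,H_{\nu_0}P_0 .$$
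The last integral is not zero. Indeed, (3.6) applied to $U^\infty$ in an arbitrary frame $\nu$ reads
$$(\tau\cdot\nu_0)\,[u]\,P_0^\flat(0)=(a^\perp\cdot a_0)\int\rho\,H_\nu P_0 ,$$
and $|a^\perp\cdot a_0|\le C|\tau\cdot\nu_0|$, so we may divide and let $\nu\to\nu_0$.

Hence $\beta\approx0$. By (3.6) and (3.15), $\langle\partial_\tau U,P\rangle\approx0$ for all $P\in\mathcal P$. Taking $P=\partial_jP_0$ gives $\nu'\approx0$.

**Step 5: conclusion.** By (3.7), a subsequence of $\varepsilon^{-2}\mathbb E\psi$ converges to a measure $\Psi\ge0$ that integrates $w$. Since $a'\cdot a^*=0$, every $\eta\in C_c^\infty$ satisfies
$$\langle\psi,\eta\rangle'=-\langle\psi,\partial_\tau\eta\rangle+O(|\nu'|\sqrt e).$$
Taking means and using $\nu'\approx0$, we find that $\Psi$ is invariant along $\tau_0$.

Now take the mean of (3.10). The left side is $O(\varepsilon/T)=o(\varepsilon^2)$, because $\Lambda\to\infty$. By Lemma 3.8, all of the rescaled curve except a fraction $O(\omega)$ lies within $o(1)$ of the rescaled set $E$. So $\mathbb E\langle Z,P\rangle\to\langle Z^\infty,P\rangle$ by Proposition 2.1. Viewing $\Psi$ as a measure in $t$, we obtain
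$$[\zeta]\int_0^\infty P^\flat=-|(\nu_1^s,\nu_2^s)|_p\,\langle\Psi,d^sP^\flat\rangle\qquad(P\in\mathcal P).$$

It remains to bound $\Psi$ on $\Omega$. By (3.5) and $|M_h|_p\ge a^*\cdot M_h$,
$$\psi\,a^*\cdot M_h\le\mathcal D_h+\theta N_h .$$
Since $\theta^2\le C\psi$, on compact subsets of $\Omega$ and for small $l$ we get
$$\psi\le C\,\mathcal D_h/\rho_h+C\,N_h^2/\rho_h^2 .$$
By Step 4, $N_h(z)\approx\mathfrak a(z)$. Let $l\to0$ and then $h\to0$, using (3.12). In case (L) we get $\Psi=0$ on $\Omega$. In case (C) we get $\Psi\le C(1+|z|^2)\rho^{-2}$ on $\Omega$, and so $\Psi\le Ct^{2s}dt$ on $(0,1)$. In both cases Lemma 3.2 gives the assertion. ∎

This completes the proof of Theorem 1.1.

## 4. Examples and insights

Every contrast ratio that Theorem 1.1 allows does occur.

**Proposition 4.1.** *Let $\alpha>0$, $1\le p\le\infty$, and $k\in\mathbb Z^2$ with $k_1k_2\ne0$. In each of the following cases there is a piecewise smooth datum with a jump across $\{k\cdot x=0\}$, along which $[u]=\vartheta[f]$.*

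1. *$\nabla^s$ is central-sided and $\vartheta\in\{0,1\}$.*
2. *$\nabla^s$ is one-sided, $k_1k_2>0$ and $\vartheta\in[0,1]$.*
3. *$\nabla^s$ is one-sided, $k_1k_2<0$, $p=1$ and $\vartheta\in[0,1]$.*

*Proof.* Suppose that $|\varphi|_{p'}\le1$, that $\varphi\cdot\nabla^su=|\nabla^su|_p\in L^1$, and that $u$ and $\zeta:=\sum_j(\partial_j^s)^*\varphi_j$ are bounded. Then $\zeta$ is a subgradient of $TV^s_{\ell^p}$ at $u$. So $u$ solves (1.1) for $f:=u+\alpha\zeta/2$. We take $u=v(k\cdot x)$ with $v$ periodic, and use the symmetries of Section 2.3.

*Cases 1 and 2.* Assume $k_1,k_2>0$. Define $v$ by requiring that
$$d^sv=\chi(8t)\,d^s1_{\{t>0\}}-\tilde\chi\qquad\text{on }(-\tfrac14,\tfrac34),$$
where $\tilde\chi\ge0$ is a smooth bump near $\frac12$ that makes the mean zero. By ellipticity, $v$ is piecewise smooth with a unit jump at $0$.

Choose a periodic $g$, smooth away from $0$, with $|g|\le1$ and $g\,d^sv=|d^sv|$, such that $g=1-\beta t_-^s$ near $0$. In the central case we take $\beta=0$. In the left case any $\beta\ge0$ is possible, because $d^sv$ vanishes just to the left of $0$.

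Let $\varphi$ be $g(k\cdot x)$ times a dual unit vector of $(k_1^s,k_2^s)$. Then $\zeta$ is piecewise smooth with jump $c\beta$, where $c>0$. This gives all the required $\vartheta>0$. For $\vartheta=0$ take $v=0$, with $g=t_-^s$ (left case) or $g=|t|^s$ (central case) near $0$.

*Case 3.* For $k_1>0>k_2$ we have $\nabla^su=(k_1^s\,d_L^sv,\ |k_2|^s\,d_R^sv)$. We need to control the signs of both derivatives, which we do with a conformal map.

Take a smooth simple curve in $\mathbb C\setminus\{0\}$ along which the argument is nondecreasing. Let it come from infinity along the ray of argument $-\frac\pi2+\frac{\pi s}2$, contain a segment of each of the two rays $\frac\pi2\pm\frac{\pi s}2$, and return to infinity along the ray $\frac{3\pi}2-\frac{\pi s}2$. Let $F=\sum_{n\ge1}F_nz^n$ map the unit disc conformally onto the side of the curve containing $0$, with $F(1)=\infty$. Put
$$v(t):=\operatorname{Re}\sum_{n\ge1}(2\pi n)^{-s}F_ne^{2\pi int},\qquad\text{so that}\qquad d^s_{L/R}\,v=\operatorname{Re}\big(e^{\pm i\pi s/2}F(e^{2\pi it})\big).$$

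The map $F$ is smooth on the closed disc except at $1$. Near infinity its image is a sector of opening $\pi s$. By Schwarz reflection, near $0$ the function $d_L^sv$ equals $t_+^{-s}$ times a positive analytic function. So $v$ is piecewise smooth, with a positive jump at $0$.

Because of the straight pieces of the curve, the sets $\{d_L^sv>0\}$ and $\{d_L^sv<0\}$ have disjoint closures. The same holds for $d_R^sv$. We can therefore take $\varphi=(g_1,g_2)(k\cdot x)$. Here $g_1$ is chosen like $g$ above, and $g_2$ is smooth with $|g_2|\le1$ and $g_2\,d_R^sv=|d_R^sv|$. We conclude as before. ∎

**Remark 4.2.** Assertions 2 and 3 of Theorem 1.1 can fail on axis-parallel edges. Let $p=1$, and take $v$ and $g$ from Cases 1 and 2 with $\beta=0$. Put
$$u=c\,v(x_2),\qquad\varphi=\big(\sin(2\pi x_1)\,1_{(0,1/2)}(x_2),\ g(x_2)\big).$$
Along $\{x_2=0\}$ we have $[u]=c$ and $[f]=c+\frac\alpha2(d^s)^*\sin(2\pi\,\cdot)$. The latter changes sign when $c>0$ is small. The axes are exceptional for the $\ell^1$ model of order one as well [7].

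For a training scheme built on (1.1) with $0<s<1$, the side of the derivative is therefore a modelling choice, which no tuning of $\alpha$ and $s$ can replace. With a one-sided derivative, a sharp edge with $\nu_1\nu_2<0$ can be reconstructed only at the endpoint $p=1$ of the training ground. With the central derivative, the parameters decide which oblique edges are kept, but they cannot change the contrast of those edges.

We have not treated zero boundary conditions, higher dimensions, or the contrast of non-oblique edges when $p>1$.
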